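# The Coarsest Data-driven Quantizer Need Not Be a Quantized Linear Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a known single-input linear system, the coarsest quadratically stabilizing quantizer is a logarithmic quantizer applied to a linear feedback. We ask whether this architecture stays optimal when the input matrix is known but the state matrix is only confined to an ellipsoid determined by noisy data. It does not. We characterize the coarsest density among all quadratically stabilizing static quantizers by a convex, semi-infinite condition. It always suffices to round a linear feedback to a neighboring logarithmic level, provided that the rounding direction may depend on the full state. This dependence can be decisive. For any $0<\rho_1<\rho_2<1$, there is a third-order data set for which density $\rho_1$ suffices, while every logarithmically quantized linear feedback of density at most $\rho_2$ fails to stabilize some consistent system. For a controllable nominal system with all eigenvalues outside the unit circle, we find the optimal densities of both architectures to first order in the uncertainty, and in dimension two they differ generically. Nevertheless, quantized linear feedback matches any density $\rho$ above the optimum once the ellipsoid is shrunk by the factor $\sqrt{1+1/\rho}$.

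## 1 Introduction

A basic question in quantized control is how few input values are needed for stabilization. Elia and Mitter (2001) answered it for quadratic stabilization of a known single-input system. Among all static quantizers of the state, a coarsest one has the form $u=f(Kx)$ with $f$ logarithmic. Fu and Xie (2005) then reduced the design of such controllers to $\mathcal H_\infty$ control.

Zhao, Li and You (2022) carried this design over to systems whose state matrix is unknown and only constrained by noisy data. Citing its optimality for known systems, they fix the architecture $u=f(Kx)$ and minimize its density by a semi-definite program (SDP). However, the theorem of Elia and Mitter concerns one system, whereas the data leave an ellipsoid of systems. This raises the question of what the coarsest quantizer for that ellipsoid is.

We address the question in their setting, with one input, a known input matrix, and a bounded ellipsoid with nonempty interior.

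- Theorem 1 gives a sufficient and necessary condition for a density to exceed the optimum over all quadratically stabilizing static quantizers. Logarithmic levels and a linear gain remain enough, if the full state decides whether to round up or down.
- Theorem 2 shows that this freedom is worth at most a factor $\sqrt{1+1/\rho}$ in the size of the uncertainty.
- Theorem 3 shows that, in terms of density, it can be worth arbitrarily much in dimension three. The lower bound for $u=f(Kx)$ comes from non-converging trajectories, so no choice of Lyapunov function avoids it.
- Theorem 4 gives first-order expansions for small uncertainty around a controllable system with all eigenvalues outside the unit circle. For such systems in the plane, $u=f(Kx)$ is generically suboptimal at every sufficiently small positive uncertainty level.

### 1.1 Related work

**Quantized control of uncertain systems.** Fu and Xie (2010) extend the sector bound method to uncertain plants. Su and Chesi (2018) give an exact linear matrix inequality (LMI) test for quadratic stability of logarithmically quantized loops with norm-bounded uncertainty. The closest work to our question is that of Kang and Ishii (2015), who show that the coarsest quantizer for a class of uncertain autoregressive plants is logarithmic. Our levels are logarithmic too, and what changes is the partition of the state space. Describing a quantizer through the set of inputs that decrease a Lyapunov function is due to Elia and Mitter (2001). Liu and Elia (2002) use it with robust control Lyapunov functions.

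**Data-driven control.** The noise model is that of van Waarde et al. (2022), and we write the consistent set in norm-bounded form as in Bisoffi et al. (2022). After Zhao et al. (2022), Miller et al. (2023) obtained nonconservative superstabilization conditions, again for logarithmically quantized linear feedback. Li and Yang (2026) combine quantized data with a dynamic quantizer. These works do not optimize over all static quantizers.

**Nonlinear versus linear robust feedback.** Nonlinear feedback can outperform linear feedback under structured uncertainty (Petersen, 1985; Blanchini and Megretski, 1999). General compact sets of systems may require nonlinear dynamic feedback (Shakouri et al., 2026). For a single norm-bounded block, nonlinearity does not help quadratic stabilization; see Rotea and Khargonekar (1989) for continuous time. The gap found here therefore arises only when quantization is added. Packard and Doyle (1990) describe a related gap between real and complex perturbations in two-block stability analysis.

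## 2 Problem formulation

Consider the system
$$x(k+1)=Ax(k)+Bu(k)+w(k),$$
with $x(k)\in\mathbb R^n$ and $u(k)\in\mathbb R$. The vector $B\ne0$ is known and $A$ is unknown. The data matrices satisfy $X_+=AX_-+BU+W$, and the noise obeys $[I\ \ W]\,\Phi\,[I\ \ W]^\top\ge0$ for a known symmetric $\Phi$ with $\Phi_{22}<0$. The consistent matrices form the set $\Sigma$ of solutions of
$$\begin{bmatrix}I\\A^\top\end{bmatrix}^\top N\begin{bmatrix}I\\A^\top\end{bmatrix}\ge0,\qquad N=\begin{bmatrix}I&X_+-BU\\0&-X_-\end{bmatrix}\Phi\begin{bmatrix}I&X_+-BU\\0&-X_-\end{bmatrix}^\top.\tag{1}$$
Throughout, we impose the rank and Slater conditions that appear in Zhao et al. (2022).

**Assumption 1.** *The matrix $X_-$ has rank $n$, and some $A$ satisfies (1) strictly.*

Completing the square gives
$$\Sigma=\{A_0+L\Delta R:\ \|\Delta\|\le1\},\tag{2}$$
where $A_0=-N_{12}N_{22}^{-1}$, $LL^\top=N_{11}-N_{12}N_{22}^{-1}N_{12}^\top$ and $R^\top R=-N_{22}^{-1}$. The $n\times n$ matrices $L$ and $R$ are invertible. We write $\Sigma_\varepsilon$ for the set (2) with $L$ replaced by $\varepsilon L$.

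Conversely, every set (2) comes from data. One can use $n$ one-step experiments with $X_-=R^{-1}$, $U=0$, $X_+=A_0R^{-1}$ and the bound $WW^\top\le LL^\top$. One can also use any single record of $n$ transitions with invertible $X_-$, and solve for $\Phi$ in (1).

Let $|x|$ be the Euclidean norm and $|x|_P=(x^\top Px)^{1/2}$. The symbols $\rho$ and $\delta$, with matching subscripts or superscripts, are always related by $\delta=(1-\rho)/(1+\rho)$. For $0<\rho<1$, let $\Lambda_\rho=\{0\}\cup\{\pm\rho^i:i\in\mathbb Z\}$. The logarithmic quantizer $f_\rho$ is the odd function with
$$f_\rho(v)=\rho^i\quad\text{for}\quad \frac{\rho^i}{1+\delta}<v\le\frac{\rho^i}{1-\delta}.$$
The ratio $f_\rho(v)/v$ takes exactly the values in $[1-\delta,1+\delta)$.

A *quantizer* is any map $q:\mathbb R^n\to\mathbb R$ with countable range and $q(0)=0$. Let $\#_q(r)$ count its values with magnitude in $[1/r,r]$. Its *density* is
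$$\rho(q)=\liminf_{r\to\infty}\,r^{-4/\#_q(r)}\in[0,1].$$
This is a level count in the manner of Elia and Mitter, normalized so that the range $\Lambda_\rho$ has density $\rho$. We will use the following fact for $0<\alpha\le\beta$:
$$\text{if }t[\alpha,\beta]\text{ contains a value of }q\text{ for every }t\neq0,\text{ then }\rho(q)\ge\alpha/\beta.\tag{3}$$
Indeed, for any $\lambda>\beta/\alpha$, both $[1/r,r]$ and its mirror image contain $\lfloor2\ln r/\ln\lambda\rfloor$ disjoint intervals of this form.

A quantizer *quadratically stabilizes* $\Sigma$ if, for some $P>0$,
$$|Ax+Bq(x)|_P<|x|_P\quad\text{for all }x\ne0,\ A\in\Sigma.$$
We compare three infima, each set to $1$ if nothing is feasible.

- $\rho^*(\Sigma)$ is the infimum of $\rho(q)$ over all quadratically stabilizing quantizers.
- $\rho_{\rm lin}(\Sigma)$ is the infimum of $\rho$ such that $f_\rho(Kx)$ quadratically stabilizes $\Sigma$ for some $K$.
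- $\rho_{\rm sdp}(\Sigma)$ is the infimum of $\rho$ such that some $K$ and $Y>0$ satisfy
$$\begin{bmatrix}A+BK\\K\end{bmatrix}Y\begin{bmatrix}A+BK\\K\end{bmatrix}^\top<\begin{bmatrix}Y-\delta^2BB^\top&0\\0&1\end{bmatrix}\quad\text{for all }A\in\Sigma.\tag{4}$$

Up to a Schur complement, (4) is the bounded real inequality that Zhao et al. (2022) convert into their SDP. By the sector bound, $\rho^*\le\rho_{\rm lin}\le\rho_{\rm sdp}$. For a single known system the three coincide. Our goal is to characterize $\rho^*$ and compare it with the other two.

## 3 Sufficient and necessary condition for general quantizers

We first express the coarsest density through the admissible inputs at each state, and then eliminate the state by duality. For $P>0$ and $x\ne0$, define
$$\mathcal U(x)=\{u:\ |Ax+Bu|_P<|x|_P\ \text{ for all }A\in\Sigma\}.$$
This is a bounded open interval, possibly empty, and $\mathcal U(tx)=t\,\mathcal U(x)$ for $t\neq0$. We say that $P$ has *margin* $\delta\in[0,1)$ if for every $x\ne0$ there is $v$ with $(1\pm\delta)v\in\mathcal U(x)$. No linearity of $v$ in $x$ is required. A matrix with margin $\delta$ also has every smaller margin.

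**Lemma 1.** *Let $0<\rho<1$. Then $\rho>\rho^*(\Sigma)$ if and only if some $P>0$ has margin $\delta$.*

*Proof.* Suppose that $P$ has margin $\delta$. By compactness of $\Sigma$ and of the unit sphere, it has some margin $\delta'>\delta$. The closed interval with endpoints $(1\pm\delta')v$ meets $\Lambda_{\rho'}$. We can thus select $q(x)\in\mathcal U(x)\cap\Lambda_{\rho'}$, which gives $\rho^*\le\rho'<\rho$.

Conversely, let $q$ be stabilizing with matrix $P$, and let $\rho(q)<\rho$. If $0\in\mathcal U(x)$, take $v=0$. Otherwise, after a change of the sign of $x$, we have $\mathcal U(x)=(a,b)$ with $0\le a<b$. Since $q(tx)\in t(a,b)$, (3) gives $a/b<\rho$. Hence some $v$ satisfies $a<(1-\delta)v<(1+\delta)v<b$. ∎

**Lemma 2.** *Let $0\le\delta<1$ and $Y>0$. Then $P=Y^{-1}$ has margin $\delta$ if and only if*
$$|A_0^\top(y_++y_-)+R^\top z|_Y<|y_+|_Y+|y_-|_Y\tag{5}$$
*for all $(y_+,y_-)\neq0$ and $z$ such that*
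$$(1+\delta)B^\top y_++(1-\delta)B^\top y_-=0,\qquad|z|\le|L^\top y_+|+|L^\top y_-|.\tag{6}$$

*Proof.* Consider the following pairwise property: for all $x\neq0$ and $A_+,A_-\in\Sigma$,
$$\min_v\max_\pm|A_\pm x+(1\pm\delta)Bv|_P<|x|_P.\tag{7}$$
Margin $\delta$ clearly implies (7).

For the converse, assume (7) and fix $x$. Each set $\{u:|Ax+Bu|_P<|x|_P\}$ is then a nonempty interval whose endpoints are continuous in $A$. Let $a$ be the largest left endpoint and $b$ the smallest right endpoint over $\Sigma$. Applying (7) to two matrices attaining them, in both orders, gives
$$(1-\delta)a<(1+\delta)b,\qquad(1+\delta)a<(1-\delta)b.$$
Adding these gives $a<b$, so $\mathcal U(x)=(a,b)$. The two inequalities now say that $\mathcal U(x)/(1+\delta)$ meets $\mathcal U(x)/(1-\delta)$. Thus $P$ has margin $\delta$.

The left side of (7) is the distance from $(A_+x,A_-x)$ to a line in $\mathbb R^{2n}$, in a norm whose dual is $|y_+|_Y+|y_-|_Y$. By duality, it is the maximum of $x^\top(A_+^\top y_++A_-^\top y_-)$ over dual unit vectors satisfying the equality in (6). Maximizing over $|x|_P=1$ shows that (7) is equivalent to
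$$|A_+^\top y_++A_-^\top y_-|_Y<|y_+|_Y+|y_-|_Y$$
for all $A_\pm\in\Sigma$ and all nonzero pairs satisfying that equality.

Finally, write $A_\pm=A_0+L\Delta_\pm R$. The vector $z=\Delta_+^\top L^\top y_++\Delta_-^\top L^\top y_-$ ranges over exactly the ball in (6). ∎

The next lemma extracts a linear gain from a similar condition, in which sums of norms are replaced by sums of squares. It uses the strict S-lemma (see Boyd et al., 1994). That lemma states that if a quadratic form $g$ takes a positive value, and a quadratic form $h$ is positive on $\{g\ge0\}\setminus\{0\}$, then $h-\sigma g$ is positive definite for some $\sigma\ge0$.

**Lemma 3.** *Let $0\le\delta<1$ and $Y>0$. Suppose that*
$$|A_0^\top y_1+R^\top z|_Y^2<|y_1|_Y^2+|y_2|_Y^2\tag{8}$$
*for all $(y_1,y_2)\ne0$ and $z$ such that*
$$\sqrt{1-\delta^2}\,B^\top y_1=\delta B^\top y_2,\qquad|z|^2\le|L^\top y_1|^2+|L^\top y_2|^2.\tag{9}$$
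*Then some $K$ satisfies $(A+BK)Y(A+BK)^\top<Y$ for all $A\in\Sigma$. If $\delta>0$, then (4) holds for this $K$ and a positive multiple of $Y$.*

*Proof.* Apply the S-lemma on the subspace defined by the equality in (9). It gives $\sigma\geq0$ such that, with $Z=Y-\sigma LL^\top$,
$$|A_0^\top y_1+R^\top z|_Y^2<y_1^\top Zy_1+y_2^\top Zy_2+\sigma|z|^2\tag{10}$$
for all nonzero $(y_1,y_2,z)$ in this subspace. The choice $(0,0,z)$ gives $\sigma>0$. The choice $(\delta y,\sqrt{1-\delta^2}\,y,0)$ gives $Z>0$. Set
$$\omega=(B^\top Z^{-1}B)^{-1},\qquad h=\omega Z^{-1}B,\qquad K=-h^\top A_0.$$

Given $(y,t)\neq0$ and $A=A_0+L\Delta R\in\Sigma$, take
$$y_1=y-(B^\top y+\delta t)h,\qquad y_2=-\sqrt{1-\delta^2}\,th,\qquad z=\Delta^\top L^\top y.$$
Since $B^\top h=1$ and $Zh=\omega B$, the equality in (9) holds and
$$y_1^\top Zy_1+y_2^\top Zy_2=y^\top Zy-\omega(B^\top y)^2+\omega t^2.$$
Combining (10) with $|z|\le|L^\top y|$ yields
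$$|(A+BK)^\top y+\delta tK^\top|_Y^2<y^\top(Y-\omega BB^\top)y+\omega t^2.$$
This remains strict when $(y_1,y_2,z)=0$, because then $y\ne0$ and $|z|<|L^\top y|$.

Setting $t=0$ proves the first claim. For $\delta>0$, multiplying by $\delta^2/\omega$ gives (4) for $\delta^2Y/\omega$. ∎

The two conditions are linked by a rotation. Given $(y_1,y_2)\ne0$ and $0<\theta<\pi/2$, put
$$\hat y_+=y_1\cos\theta-y_2\sin\theta,\quad\hat y_-=y_1\sin\theta+y_2\cos\theta,\quad y_+=\hat y_+\cos\theta,\quad y_-=\hat y_-\sin\theta.\tag{11}$$
The pairs $(\hat y_+,\hat y_-)$ and $(y_1,y_2)$ have the same sum of squares in every inner-product norm. Hence $(y_+,y_-)\neq0$, and by the Cauchy–Schwarz inequality,
$$y_++y_-=y_1,\qquad(|y_+|_Y+|y_-|_Y)^2\le|y_1|_Y^2+|y_2|_Y^2.$$
Thus (5) for $(y_+,y_-,z)$ implies (8) for $(y_1,y_2,z)$.

Write $\lfloor v\rfloor_\rho$ for the largest element of $\Lambda_\rho$ not above $v$, and $\lceil v\rceil_\rho$ for the smallest one not below $v$.

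**Theorem 1.** *Let Assumption 1 hold and $0<\rho<1$. Then $\rho>\rho^*(\Sigma)$ if and only if some $Y>0$ satisfies (5) for all $(y_+,y_-)\ne0$ and $z$ obeying (6). The set of such $Y$ is convex. For each of them, with $P=Y^{-1}$, there is a gain $K$ such that any selection*
$$q(x)\in\operatorname*{arg\,min}_{u\in\{\lfloor Kx\rfloor_\rho,\ \lceil Kx\rceil_\rho\}}\ \max_{A\in\Sigma}|Ax+Bu|_P\tag{12}$$
*quadratically stabilizes $\Sigma$.*

*Proof.* The equivalence follows from Lemmas 1 and 2. The square of the left side of (5) is linear in $Y$. The square of the right side is a linear function plus twice a geometric mean of linear functions, so it is concave. This proves convexity.

To construct $K$, we verify the hypothesis of Lemma 3 with $\delta=0$. Let $(y_1,y_2,z)$ satisfy (9) with $\delta=0$. Choose $\theta$ so that
$$|L^\top(y_1-y_2\tan\theta)|=|L^\top(y_1+y_2\cot\theta)|.$$
Any $\theta$ works if $y_2=0$, and otherwise the intermediate value theorem provides one. For this $\theta$ the Cauchy–Schwarz inequality is tight, that is,
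$$(|L^\top y_+|+|L^\top y_-|)^2=|L^\top y_1|^2+|L^\top y_2|^2.$$
So (6) holds with $\delta=0$. Since $P$ has margin $0$, Lemma 2 gives (5), and hence (8). Lemma 3 now gives $K$ with $Kx\in\mathcal U(x)$ for all $x\neq0$.

The interval $\mathcal U(x)$ also meets $\Lambda_\rho$, because $P$ has margin $\delta$. It therefore contains $\lfloor Kx\rfloor_\rho$ or $\lceil Kx\rceil_\rho$, and so it contains the minimizer in (12). ∎

The existence of $K$ is the discrete-time form of the known unquantized equivalence mentioned in Section 1.1. Evaluating (12) takes two trust-region problems, since $Ax$ ranges over the vectors $A_0x+Lw$ with $|w|\le|Rx|$.

## 4 The loss in terms of uncertainty

Condition (5) is semi-infinite. A fixed angle in (11) compares it with the finite SDP.

**Theorem 2.** *Let Assumption 1 hold, $0<\rho<1$ and $\kappa=\sqrt{1+1/\rho}$. If $\rho>\rho^*(\Sigma)$, then (4) is feasible at density $\rho$ for the set $\Sigma_{1/\kappa}$.*

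*Proof.* Take $Y$ from Theorem 1. Let $(y_1,y_2,z)$ satisfy (9) with $L/\kappa$ in place of $L$. Use (11) with $\cos^2\theta=(1-\delta)/2=\kappa^{-2}$. Then
$$(1+\delta)B^\top y_++(1-\delta)B^\top y_-=(1-\delta^2)B^\top y_1-\delta\sqrt{1-\delta^2}\,B^\top y_2=0.$$
Since $\sin\theta\ge\cos\theta=1/\kappa$, we also have
$$|L^\top y_+|+|L^\top y_-|\ge\frac{|L^\top\hat y_+|+|L^\top\hat y_-|}{\kappa}\ge\frac{(|L^\top y_1|^2+|L^\top y_2|^2)^{1/2}}{\kappa}\ge|z|.$$
Thus (6) holds, which gives (5) and then (8). Lemma 3, applied to $\Sigma_{1/\kappa}$, finishes the proof. ∎

The SDP of Zhao et al. (2022) thereby yields a converse for all quantizers. If it is infeasible for $\Sigma_{1/\kappa}$ at density $\rho$, then no quantizer of density below $\rho$ quadratically stabilizes $\Sigma$. The factor $\kappa$ does not depend on $n$, and it tends to $\sqrt2$ as $\rho\to1$.

## 5 The loss in terms of density

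When $\Sigma$ is held fixed, there is no comparable bound.

**Theorem 3.** *For any $0<\rho_1<\rho_2<1$, there exist $B\in\mathbb R^3$, data and a noise bound satisfying Assumption 1 with the following properties.*

1. *The SDP is feasible, that is, $\rho_{\rm sdp}(\Sigma)<1$.*
2. *A quantizer with values in $\Lambda_{\rho_1}$ quadratically stabilizes $\Sigma$.*
3. *Let $q(x)=f(Kx)$ be any quantizer of density at most $\rho_2$, with $f$ odd and nondecreasing. Then for some $A\in\Sigma$, the system $x(k+1)=Ax(k)+Bq(x(k))$ has a trajectory that does not converge to zero.*

In the construction, modes of period one and two bound the gain on $x_2$ from above, and a mode of period four bounds it from below. A scalar quantizer must respect both bounds at once. A quantizer that sees the state can tell the modes apart.

*Proof.* **Construction.** Fix $m>1$ with $(m-1)/(m+1)>\rho_2$. Let $e_1,e_2,e_3$ be the standard basis, and define
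$$V(x)=x^\top Px=(x_1+mx_3)^2+\big((m-1)^2+1\big)x_2^2+x_3^2,\qquad B=P^{-1}e_1.$$
Then $V(\xi+Bu)=V(\xi)+2u\xi_1+u^2V(B)$. For $\Gamma,\eta>0$, let
$$D(x,\xi)=\xi_1^2+2m\xi_1x_2+\tfrac16|x|^2+\Gamma\big((\xi_2-x_1)^2+(\xi_3-x_2)^2\big),$$
$$\Theta(x,\xi)=V(\xi)-V(x)+\eta D(x,\xi),\qquad\Sigma=\{A:\ \Theta(x,Ax)\le0\text{ for all }x\}.$$
We will first fix $\Gamma$ large and then take $\eta$ small. Constants in $O(\cdot)$ depend only on $m$, $\rho_1$ and $\Gamma$.

For small $\eta$, completing the square in $\xi$ gives
$$\Theta(x,\xi)=|L^{-1}(\xi-A_0x)|^2-|Rx|^2$$
with invertible $L$ and $R$. So $\Sigma$ has the form (2) and comes from data. We record two properties.

(a) A linear map $J$ from a subspace $\Pi$ to $\mathbb R^3$ with $\Theta(x,Jx)\le0$ on $\Pi$ is the restriction of some $A\in\Sigma$. Indeed, $Rx\mapsto L^{-1}(J-A_0)x$ is a contraction on $R\Pi$, and we extend it by zero on the orthogonal complement.

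(b) Choose $C$ with $|D(x,\xi)|\le C(V(x)+V(\xi))$. Then $|\xi|_P\le(1-C\eta)|x|_P$ implies $\Theta(x,\xi)\le0$, so $0\in\Sigma$. Also, $V(Ax)\le(1+O(\eta))V(x)$ for all $A\in\Sigma$.

**Statements 1 and 2.** Put $\chi(x)=V(0,x_1,x_2)-V(x)$. Let $G$ be the compact set of pairs $(x,\hat u)$ with $|x|=1$ for which at least one of the following holds:

- $\chi(x)\le0$ and $\hat u=0$;
- $\chi(x)\ge0$ and $\hat u=\lambda mx_2$ for some $\lambda\in[1,1/\rho_1]$;
- $\hat u=mx_2$.

Suppose that $(x,\hat u)\in G$, $\xi=(t,x_1,x_2)$ and $V(\xi)=V(x)$. The last equation reads $t^2+2mx_2t+\chi(x)=0$. We claim that
$$D(x,\xi)-2\hat u\xi_1=t^2+2mx_2t-2\hat ut+\tfrac16\ge\tfrac16.$$
In the first case the expression equals $\frac16-\chi(x)$. In the second it equals $t^2+2(1-\lambda)mx_2t+\frac16$, and $2mx_2t=-t^2-\chi(x)\le0$. In the third it equals $t^2+\frac16$. This proves the claim.

Thus, on the compact set $\{(x,\hat u,\xi):(x,\hat u)\in G,\ V(\xi)=V(x)\}$, the function $D-2\hat u\xi_1$ is positive wherever the term multiplied by $\Gamma$ vanishes. We fix $\Gamma$ so large that it is positive on the whole set. By compactness again, there is $\gamma>0$ such that
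$$D(x,\xi)-2\hat u\xi_1\ge\gamma\quad\text{whenever }(x,\hat u)\in G\text{ and }|V(\xi)-V(x)|\le\gamma.$$

Now let $(x,\hat u)\in G$ and $\xi=Ax$ with $A\in\Sigma$. By (b), $V(\xi)-V(x)\le\gamma$ for small $\eta$. If $V(\xi)-V(x)<-\gamma$, then $V(\xi+\eta B\hat u)-V(x)\le-\gamma+O(\eta)$. Otherwise, $\Theta(x,\xi)\le0$ gives
$$V(\xi+\eta B\hat u)-V(x)\le-\eta\big(D(x,\xi)-2\hat u\xi_1\big)+O(\eta^2)\le-\eta\gamma+O(\eta^2).$$
Hence $\eta\hat u\in\mathcal U(x)$ on all of $G$ when $\eta$ is small. By homogeneity, statement 2 holds for the quantizer
$$q(x)=\begin{cases}0,&\chi(x)\le0,\\ f_{\rho_1}\big(\eta mx_2/(1-\delta_1)\big),&\chi(x)>0.\end{cases}$$
Also, $V$ strictly decreases for all $A\in\Sigma$ under the linear gain $K=\eta me_2^\top$. Taking $Y=sP^{-1}$ with $s$ small, and then $\delta$ small, gives (4). This proves statement 1.

**Statement 3.** Suppose that all trajectories under $u=f(Kx)$ converge to zero, for all $A\in\Sigma$. Fix any $v>0$ and define the row vector $\hat K$ by
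$$\eta\hat K=\frac{f(v)}{v}K.$$
Since $f$ is odd, $f(Kx)=\eta\hat Kx$ whenever $Kx\in\{0,\pm v\}$. We show that $m-1\le\hat K_2\le m+1$, provided that $\eta$ is below a threshold independent of $K$, $f$ and $v$.

*Step 1: $\hat K$ is bounded.* No matrix $A+\eta B\hat K$ with $A\in\Sigma$ has an eigenvalue $\pm1$. Otherwise an eigenvector, scaled so that $Kx\in\{0,v\}$, would lie on a periodic orbit of the quantized loop. By (a),
$$\Theta(x,\pm x-\eta B\hat Kx)>0\quad\text{for all }x\ne0.\tag{13}$$

Next, $|\eta\hat KB|<1$. Otherwise take $A=0$ and $Kx(0)=v$. By monotonicity, $|Kx(k)|\ge v$ implies $|Kx(k+1)|\ge|KB|f(v)\ge v$, so this trajectory does not converge to zero.

Choose $\lambda=\pm1$ with $\lambda\hat KB\ge0$. In $P$-orthonormal coordinates, write $I-\lambda\eta B\hat K=I-bc^\top$, where $b$ represents $B$. Then $0\le c^\top b<1$. By (13) and (b), all singular values of this matrix exceed $1-C\eta$. On a plane containing $b$ and $c$, its singular values $s_1\ge s_2$ satisfy
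$$s_1s_2=1-c^\top b\le1,\qquad s_1^2+s_2^2=2-2c^\top b+|b|^2|c|^2.$$
Hence $|b||c|=s_1-s_2\le s_2^{-1}-s_2=O(\eta)$, that is, $\hat K=O(1)$. For bounded $x$ and $\xi$, it follows that
$$\Theta(x,\xi-\eta B\hat Kx)=V(\xi)-V(x)+\eta\big(D(x,\xi)-2\xi_1\hat Kx\big)+O(\eta^2).\tag{14}$$

*Step 2: the upper bound.* Use (13) and (14) with $x=\xi=(1,1,1)$, and with $x=-\xi=(1,-1,1)$. In both cases $D=2m+\frac32$. Adding the two inequalities gives $4m+3-4\hat K_2\ge-O(\eta)$. Thus $\hat K_2\le m+1$.

*Step 3: the lower bound.* The vectors $a=e_1-e_3$ and $e_2$ are $P$-orthogonal, and $V(a)=V(e_2)$. On their span $\Pi$, let $J$ be the quarter turn with $Ja=e_2$ and $Je_2=-a$. The quadratic form $Q(x)=D(x,Jx)-2(Jx)_1\hat Kx$ satisfies
$$Q(a)+Q(e_2)=\tfrac13+\big(\tfrac76-2m+2\hat K_2\big).$$
Suppose that $\hat K_2<m-1$. Then this sum is below $-\frac12$. In a $P$-orthonormal basis of $\Pi$, the matrix of $Q$ is therefore $S-\mu I$, where $S=O(1)$ is symmetric and traceless and $\mu\ge1/(4V(e_2))$.

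Let $J_\eta=J\exp(-\eta S/2)$. As the product of a skew-symmetric and a symmetric matrix, it has trace $0$. Its determinant is $1$, so $J_\eta^2=-I$. For $x\in\Pi$ with $V(x)=1$ we have
$$V(J_\eta x)=1-\eta(Q(x)+\mu)+O(\eta^2).$$
Then (14) gives
$$\Theta(x,J_\eta x-\eta B\hat Kx)=-\eta\mu+O(\eta^2)\le0.$$
By (a), some $A\in\Sigma$ satisfies $A+\eta B\hat K=J_\eta$ on $\Pi$.

Choose a nonzero $x\in\Pi$ with $Kx=0$, scaled so that $KJ_\eta x\in\{0,v\}$. Then $x,\ J_\eta x,\ -x,\ -J_\eta x$ is a periodic orbit of the quantized loop, which is a contradiction. So $\hat K_2\ge m-1$.

We have shown that $\eta(m-1)\le K_2f(v)/v\le\eta(m+1)$ for every $v>0$. In particular $K\neq0$, so every value of $f$ is a value of $q$. By (3), $\rho(q)\ge(m-1)/(m+1)>\rho_2$. This proves statement 3. ∎

For $f=f_\rho$, the proof shows that stability of all consistent systems forces $\delta\le1/m$. By the small-gain theorem, the min-max $\mathcal H_\infty$ value $\gamma^*$ of Zhao et al. (2022) is therefore at least $m$. Hence $\gamma^*$ gives no lower bound on the density of general quantizers.

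## 6 Accurate data

The set in Theorem 3 is large, being close to the set of all contractions of $V$. We now show that a gap also occurs for arbitrarily small sets.

Assume that $(A_0,B)$ is controllable and that all eigenvalues of $A_0$ have modulus greater than one. Let $M=|\det A_0|$, so that the optimum of Elia and Mitter is $\delta_0=1/M$. The equation $A_0Y_0A_0^\top=Y_0+BB^\top$ has the solution
$$Y_0=\sum_{j\ge1}A_0^{-j}BB^\top(A_0^{-j})^\top>0.$$
We express $A_0,B,L,R$ in coordinates in which $Y_0=I$. With $b=B/|B|$, the polar decomposition of $A_0$ is
$$A_0=\big(I+(M-1)bb^\top\big)O_-$$
for an orthogonal matrix $O_-$. Put $O_+=(I-2bb^\top)O_-$ and $p_\pm=(1\mp\delta_0)/2$. Define
$$\varphi(x)=|Rx|\big(p_+|L^\top O_+x|+p_-|L^\top O_-x|\big),$$
$$c^*=\min\{\operatorname{tr}Q:\ Q=Q^\top,\ x^\top Qx\ge\varphi(x)\text{ for all }x\},\qquad c_{\rm lin}=\|L\|_F\|R\|_F,$$
$$S_\pm=\frac{R^\top R}{\|R\|_F^2}-\frac{O_\pm^\top LL^\top O_\pm}{\|L\|_F^2}.$$

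**Theorem 4.** *Under the assumptions of this section, as $\varepsilon\downarrow0$,*
$$\delta^*(\Sigma_\varepsilon)=\frac{1-c^*\varepsilon+o(\varepsilon)}{M},\qquad\delta_{\rm lin}(\Sigma_\varepsilon)=\frac{1-c_{\rm lin}\varepsilon+o(\varepsilon)}{M}.$$
*We have $c^*\le c_{\rm lin}$, and the inequality is strict if $x^\top S_+x=x^\top S_-x=0$ has no nonzero real solution. For $n=2$, it is strict if and only if $S_+$ and $S_-$ are linearly independent.*

*Proof.* Let $\nu=O_-^\top b$, so that $b^\top O_\pm x=\mp\nu^\top x$. On symmetric matrices, define
$$\mathcal T_\delta(H)=H-\tfrac{1-\delta}2O_+^\top HO_+-\tfrac{1+\delta}2O_-^\top HO_-,\qquad\mathcal T=\mathcal T_{\delta_0}.$$
These maps annihilate $I$ and have traceless values.

If $\mathcal T(H)=0$, strict convexity of the Frobenius norm gives $O_\pm^\top HO_\pm=H$. Then $H$ commutes with $bb^\top=(I-O_+O_-^\top)/2$ and with $A_0$. So $b$ lies in an $A_0$-invariant eigenspace of $H$, and controllability makes $H$ a multiple of $I$. Hence $\mathcal T$ is a bijection of the traceless symmetric matrices.

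In the rest of the proof, $d$ is a fixed real number and $\delta=(1-\varepsilon d)/M$.

*Upper bound on $\delta^*$.* Suppose that $Y^{-1}$ has margin $\delta$ for $\Sigma_\varepsilon$, and normalize $\operatorname{tr}Y=n$. The vectors $y_\pm=\frac{1\mp\delta}2O_\pm x$ satisfy the equality in (6), and
$$A_0^\top(y_++y_-)=x-\varepsilon d\,\nu\nu^\top x.$$
By Lemma 2 and convexity of the square,
$$|x-\varepsilon d\,\nu\nu^\top x+\varepsilon R^\top z|_Y^2\le x^\top\big(Y-\mathcal T_\delta(Y)\big)x\quad\text{for }|z|\le|L^\top y_+|+|L^\top y_-|.$$
Taking $z=0$ gives $\mathcal T_\delta(Y)\le O(\varepsilon)I$. Since this matrix is traceless, it is $O(\varepsilon)$. Thus $\mathcal T(Y-I)=O(\varepsilon)$, and
$$Y=I+O(\varepsilon).\tag{15}$$
Taking $z$ in the direction of $Rx$ and of maximal length now gives
$$\varphi(x)\le d(\nu^\top x)^2-\tfrac1{2\varepsilon}x^\top\mathcal T_\delta(Y)x+O(\varepsilon)|x|^2.$$
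The right side is a quadratic form of trace $d+O(\varepsilon)$, so $c^*\le d+O(\varepsilon)$. By Lemma 1, $d<c^*$ implies $\delta^*(\Sigma_\varepsilon)\le\delta$ for small $\varepsilon$.

*Upper bound on $\delta_{\rm lin}$.* Suppose that $\delta<\delta_{\rm lin}(\Sigma_\varepsilon)$. Then some $f_{\rho'}(Kx)$ with $\delta'>\delta$ is stabilizing, with a matrix $P=Y^{-1}$ normalized as above. Scaling $x$ realizes both gains $1\pm\delta$. So with $F_\pm=A_0+(1\pm\delta)BK$,
$$\begin{bmatrix}Y&F_\pm+\varepsilon L\Delta R\\(F_\pm+\varepsilon L\Delta R)^\top&P\end{bmatrix}>0\quad\text{for all }\|\Delta\|\le1.$$
In particular, $P$ has margin $\delta$ and (15) holds.

Petersen's lemma (Petersen, 1987) states that, for symmetric $G$ and nonzero $E_1,E_2$, the inequality $G+E_1\Delta E_2+(E_1\Delta E_2)^\top>0$ holds for all $\|\Delta\|\le1$ if and only if $G>\tau E_1E_1^\top+\tau^{-1}E_2^\top E_2$ for some $\tau>0$. For each sign it gives $\tau>0$ with
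$$\begin{bmatrix}Y-\varepsilon\tau LL^\top&F_\pm\\F_\pm^\top&P-\varepsilon\tau^{-1}R^\top R\end{bmatrix}>0.$$
We use $\det(I-X)\le e^{-\operatorname{tr}X}$ for symmetric $X<I$, the inequality of arithmetic and geometric means, and (15) to obtain
$$\begin{aligned}(\det F_\pm)^2&\le\det(I-\varepsilon\tau L^\top PL)\,\det(I-\varepsilon\tau^{-1}RYR^\top)\\&\le\exp\Big(-2\varepsilon\sqrt{\operatorname{tr}(L^\top PL)\operatorname{tr}(RYR^\top)}\Big)=1-2\varepsilon c_{\rm lin}+O(\varepsilon^2).\end{aligned}$$
Since $\det(A_0+gBK)$ is affine in $g$,
$$2\delta\det A_0=(1+\delta)\det F_--(1-\delta)\det F_+.$$
Hence $1-\varepsilon d=\delta M\le1-\varepsilon c_{\rm lin}+O(\varepsilon^2)$. So $d<c_{\rm lin}$ implies $\delta_{\rm lin}(\Sigma_\varepsilon)\le\delta$ for small $\varepsilon$.

*Lower bounds.* We treat two cases together. In the first, let $\psi_\pm(x)=|Rx||L^\top O_\pm x|$, and let $Q$ attain $c^*$. In the second, let
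$$\psi_\pm(x)=\tfrac12\big(\tau|Rx|^2+\tau^{-1}|L^\top O_\pm x|^2\big),\qquad\tau=\|L\|_F/\|R\|_F,$$
and let $Q$ be the matrix of $p_+\psi_++p_-\psi_-$, whose trace is $c_{\rm lin}$.

Take $d>\operatorname{tr}Q$ and $\gamma=(d-\operatorname{tr}Q)/n$. Choose $H$ with $\mathcal T(H)=2(Q+\gamma I-d\nu\nu^\top)$, which is possible because the right side is traceless. The functions
$$g_\pm(x)=x^\top(O_\pm^\top HO_\pm-H)x-2d(\nu^\top x)^2+2\psi_\pm(x)$$
then satisfy $p_+g_++p_-g_-\le-2\gamma|x|^2$.

Since $O_+x-O_-x=-2(\nu^\top x)b$, we have $|g_+-g_-|=O(|\nu^\top x||x|)$. So we can write
$$g_+(x)-g_-(x)=4(\nu^\top x)\,\ell(x),\qquad|\ell(x)|=O(|x|).$$
In the second case $g_+-g_-$ is a quadratic form, and $\ell$ can be taken linear.

Set $P=I+\varepsilon H$ and $v=(-M\nu^\top x+\varepsilon\ell(x))/|B|$. For $A=A_0+\varepsilon L\Delta R$,
$$Ax+(1\pm\delta)Bv=O_\pm x+\varepsilon\big[\big(\pm d\,\nu^\top x+(1\pm\delta)\ell(x)\big)b+L\Delta Rx\big].$$
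Expanding the square gives
$$\begin{aligned}|Ax+(1\pm\delta)Bv|_P^2-|x|_P^2&\le\varepsilon\big[g_\pm\mp2(1\pm\delta_0)(\nu^\top x)\ell(x)\big]+O(\varepsilon^2)|x|^2\\&=\varepsilon(p_+g_++p_-g_-)+O(\varepsilon^2)|x|^2.\end{aligned}$$
This is negative for all $x\ne0$ when $\varepsilon$ is small. In the first case, Lemma 1 gives $\delta^*(\Sigma_\varepsilon)>\delta$. In the second, $v=Kx$ is linear and $f_\rho(Kx)\in\mathcal U(x)$, so $\delta_{\rm lin}(\Sigma_\varepsilon)\ge\delta$. Both expansions follow.

*Comparison.* For the matrix $Q$ of the second case,
$$x^\top Qx-\varphi(x)=\frac1{2\tau}\sum_\pm p_\pm\big(\tau|Rx|-|L^\top O_\pm x|\big)^2\ge0,$$
so $c^*\le c_{\rm lin}$. The difference vanishes exactly when $x^\top S_+x=x^\top S_-x=0$. If this has no nonzero solution, a small multiple of $I$ can be subtracted from $Q$, and $c^*<c_{\rm lin}$.

For $n=2$, the traceless forms vanishing at a given $x\neq0$ make up a one-dimensional space. So $S_+$ and $S_-$ have a common nonzero root exactly when they are linearly dependent. In that case they both vanish on an orthonormal basis $x,x'$, and $c^*\ge\varphi(x)+\varphi(x')=c_{\rm lin}$. ∎

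For $n=2$, independence of $S_\pm$ is generic. Indeed, $S_+\ne S_-$ unless $b$ is an eigenvector of $LL^\top$. When $S_+\neq S_-$, dependence confines $R^\top R/\|R\|_F^2$ to a line in the plane of symmetric matrices of trace one. So for each planar pair $(A_0,B)$ as above, and an open dense set of shapes $(L,R)$, we have $\rho^*(\Sigma_\varepsilon)<\rho_{\rm lin}(\Sigma_\varepsilon)$ for all sufficiently small $\varepsilon>0$.

**Example.** Let
$$A_0=\begin{bmatrix}3&-4\\4&-3\end{bmatrix},\qquad B=\sqrt{24}\begin{bmatrix}1\\1\end{bmatrix}.$$
The eigenvalues are $\pm i\sqrt7$, and $A_0A_0^\top=I+BB^\top$. Thus $M=7$, $(p_+,p_-)=(3/7,4/7)$, $O_+x=(-x_1,x_2)$ and $O_-x=(-x_2,x_1)$.

Consider the limiting shapes $|L^\top y|=|y_1|$ and $|Rx|=|3x_1+4x_2|/5$, for which $c_{\rm lin}=1$. With $\alpha_\pm=3x_1\pm4x_2$,
$$35\,\varphi(x)=|\alpha_+|\max(|\alpha_+|,|\alpha_-|)\le\alpha_+^2+\tfrac14\alpha_-^2,$$
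so $c^*\le25/28$. Both constants are continuous in $(L,R)$. For nearby invertible shapes, state-dependent rounding therefore removes more than a tenth of the first-order loss in $\delta$.

## 7 Conclusion

For quadratic stabilization of a single-input system from noisy data, with a known input matrix, logarithmic levels remain optimal. However, the best partition of the state space need not consist of parallel slabs. Rounding a linear feedback in a state-dependent direction reaches every density above the optimum. Its advantage over quantized linear feedback can be arbitrarily large in density, and is at most $\sqrt{1+1/\rho}$ in the size of the uncertainty.

We do not know whether condition (5) has an exact finite LMI representation, or whether the factor in Theorem 2 is the best possible.
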